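# A More Accurate Polynomial Algorithm for the Minimal Committee of a System of Linear Inequalities in Slowly Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We seek a small committee for a system of $m$ homogeneous linear inequalities in $n$ variables with $L$-bit integer coefficients, any $n$ of which are consistent. When $n$ is part of the input, Khachai's polynomial algorithm guarantees about $m/n$ elements, even if three suffice. We give a randomized algorithm, polynomial in $m$, $n$, and $L$, that keeps this guarantee. If a committee of $q$ elements exists, then with high probability it returns one of at most $(nL)^{O(T)}$ elements, where $T=\min\{\sqrt n\,(C\log n)^{q+1},\ Cq^2n^{5/6}\log^3(nq)\}$. For $L$ polylogarithmic in $m$, its accuracy is $o(m/n)$ if $n\le(\log m)^{2-\varepsilon}$, and at most $m/(\log m)^{13/12-o(1)}$ for all $n$. For $n$ proportional to $m$, we show that the bound $m/n$ cannot be lowered by a constant factor unless NP = RP.

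## INTRODUCTION

An inconsistent system of linear inequalities may still have a committee, that is, a sequence of vectors of which a majority satisfies each inequality. Committees correspond to decision rules that take a majority vote of linear classifiers, and one wants as few voters as possible. Khachai [1], developing a construction of Mazurov [2], gave an approximation algorithm that is polynomial in both the number of inequalities and the dimension. The better estimates obtained later concern a fixed dimension. In this paper, a randomized algorithm improves the estimate of [1] with the dimension as part of the input. The gain occurs when the coefficients have moderate length and the dimension is below the squared logarithm of the number of inequalities. We also show that some restriction on the dimension is necessary unless NP = RP.

## THE MINIMAL COMMITTEE PROBLEM

Consider the system

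$$(a_j,x)>0\quad(j\in\mathbb N_m=\{1,\dots,m\}),\tag{1}$$

where $n\ge2$ and the $a_j\in\mathbb Z^n$ are distinct vectors with entries of absolute value at most $2^L$, $L\ge1$. A sequence $(x^1,\dots,x^q)$ is a *committee* of (1) if each inequality holds for more than $q/2$ of its terms. Let $q_{\min}$ be the least size of a committee. The *accuracy* of an algorithm that returns $q_{\rm approx}$ elements is $\alpha=q_{\rm approx}/q_{\min}$. We adopt the assumptions of [1]:

(A) any $n$ inequalities of (1) are consistent, and $m=2k+n-1$ for a natural number $k$.

The main theorem of [1] is as follows.

**Theorem 1.** Under (A), a committee of at most $2\lceil k/(n-1)\rceil+1$ elements can be found in polynomial time. If no consistent subsystem has more than $k+n-1+t$ inequalities, then any such committee has accuracy

$$\alpha\le\frac{2\lceil k/(n-1)\rceil+1}{2\lceil (k-t)/(2t+n-1)\rceil+1}.\tag{2}$$

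In the worst case, (2) has order $m/n$. Later work deals mainly with the affine version of the problem, which is NP-hard in fixed dimension and, in variable dimension, is not in Apx unless P = NP (see [3]). For points in general position in a fixed dimension, boosting gives the accuracy $O(\sqrt{m\ln m/n})$ [4, 5]. This approach examines maximal separable subsets, whose number may be exponential in $n$. We know of no improvement of the order $m/n$ by an algorithm polynomial in both $m$ and $n$.

The closest results in variable dimension come from learning theory. Alman, Patel, and Servedio [6] learn any function of $q$ halfspaces in time $2^{\sqrt n(\log n)^{O(q)}}$; see [7] for a sharper bound for an intersection of two. These algorithms are improper: they do not return committees. Patel and Vempala [8] return an intersection of halfspaces, but their target must be such an intersection and must have a margin. On the negative side, Khot and Saket [9] proved the following.

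**Theorem 2.** Fix $\epsilon>0$. Unless NP = RP, no randomized polynomial algorithm distinguishes labeled point sets that are classified correctly by an intersection of two halfspaces from those on which every halfspace is correct for at most a $1/2+\epsilon$ fraction of the points.

## APPROXIMATION ALGORITHM

For a probability vector $\mu$ on $\mathbb N_m$, define the *advantage* of $x$ by

$$\Phi_\mu(x)=2\mu\{j:(a_j,x)>0\}-1.$$

As in [4, 5], we assemble a committee by boosting [10], so the task is to find a vector of noticeable advantage. Following an idea of [6], we reweight the points $\pm a_j$ until every element of an unknown committee has almost constant sign. Our weights are products of very simple factors. This allows us to convert the result into a single vector of noticeable advantage (Lemma 5), which is the step needed to obtain a committee.

Below, $\log$ is the binary logarithm and $C$ is a sufficiently large absolute constant. For a tentative committee size $q$, put

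$$T=T(q)=\Big\lceil\min\big\{\sqrt n\,(C\log n)^{q+1},\ Cq^2n^{5/6}\log^3(nq)\big\}\Big\rceil,$$

$$\varepsilon_0=(n2^L)^{-n-1},\qquad H=\lceil4n\ln(1/\varepsilon_0)\rceil,\qquad\tau=\frac1{6\sqrt n},$$

$$M=H+\lceil10T\ln(16nT)\rceil,\qquad\gamma(q)=\tfrac18(12TM)^{-2T}(8n)^{-T}.$$

Let $P=\{\pm a_j\}$. Call $w\ne0$ *regular* if $|(w,b)|\ge\varepsilon_0\|w\|\|b\|$ for all $b\in P$. The elements of a committee can be taken regular. Indeed, perturb an element $w$ so that no $(a_j,w)$ vanishes, and let $\sigma_j$ be the signs of these numbers. By Cramer's rule, the system $\sigma_j(a_j,x)\ge1$ has a solution with entries of absolute value at most $n!\,2^{nL}$, and this solution is regular.

For a nonsingular matrix $A$, write

$$u^A(b)=\frac{Ab}{\|Ab\|},\qquad s_{A,w}(b)=\frac{(w,b)}{\|A^{-\top}w\|\,\|Ab\|}\in[-1,1].$$

For a measure $\nu$ and a function $\varphi$, write $\nu[\varphi]=\sum_b\nu(b)\varphi(b)$. We need a form of Forster's transform [11, 12] with a bounded condition number.

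**Lemma 1.** Given a measure $\nu$ on $P$, one can compute in deterministic polynomial time a rational matrix $A=A(\nu)$ with $\|b\|\le\|Ab\|\le2^H\|b\|$ for all $b$ and with the following property. For every regular $w$ there is a sign $\sigma$ such that

$$\nu\{b\in P:s_{A,\sigma w}(b)\ge\tau\}\ge\nu(P)/(64n).$$

**Proof.** If $\nu(P)=0$, take $A=I_n$. Otherwise normalize $\nu$, and put

$$Q_b=\frac{bb^\top}{\|b\|^2}+\varepsilon_0^2I_n,\qquad\Sigma=\nu\Big[\frac{AQ_bA^\top}{\operatorname{tr}AQ_bA^\top}\Big].$$

Start with $A=I_n$. From an approximation of $\Sigma$ within $1/(100n)$ in operator norm, we either certify that $\Sigma\succeq I_n/(8n)$ and stop, or find an integer vector $v\ne0$ with $O(\log n)$-bit entries and $v^\top\Sigma v\le\|v\|^2/(4n)$. In the latter case, replace $A$ by $(I_n+vv^\top/\|v\|^2)A$.

This doubles $\det A$ and increases $\nu[\ln\operatorname{tr}AQ_bA^\top]$ by at most $3/(4n)$. Hence the quantity

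$$2\ln\det A-n\,\nu[\ln\operatorname{tr}AQ_bA^\top]$$

grows by more than $0.6$. It is initially at least $-1$. It never exceeds $2n\ln(1/\varepsilon_0)$, because $\operatorname{tr}AQ_bA^\top\ge\varepsilon_0^2(\det A)^{2/n}$. Thus there are at most $H$ replacements, each by a factor with singular values in $[1,2]$.

At termination, for regular $w$ and $z=A^{-\top}w$,

$$\frac{\|z\|^2}{8n}\le z^\top\Sigma z\le\nu\Big[\frac{2(w,b)^2}{\|Ab\|^2}\Big].$$

So $\nu[s_{A,w}^2]\ge1/(16n)$, and $|s_{A,w}|\ge\tau$ on a set of measure at least $1/(32n)$. One of the signs accounts for half of this set. □

Adjoin to $P$ an auxiliary point $*$, which serves to bound the total weight from below. Put $P^*=P\cup\{*\}$; for a measure on $P^*$, the matrix $A(\nu)$ is computed from its restriction to $P$. An *elementary factor* with matrix $A$ is a function on $P^*$ that equals $1/n$ at $*$ and

$$(u^A_i(b)+\zeta)^2\quad\text{on }P,\qquad\text{where } i\in\mathbb N_n,\ \ \zeta\in\{0,\pm1/n,\pm2/n,\dots,\pm1\}.$$

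A *chain* is a sequence of measures $\nu_0,\nu_1,\dots$ on $P^*$ that starts with

$$\nu_0(\pm a_j)=\mu_j/2,\qquad\nu_0(*)=2^{-T}.$$

Each $\nu_l$ is $\nu_{l-1}$ multiplied by an elementary factor with one of the matrices $A(\nu_0),\dots,A(\nu_{l-1})$. The values of these measures involve square roots. They can be computed to any prescribed relative precision in polynomial time, which suffices for Lemma 1.

The algorithm uses two kinds of trials.

*Chain trial.* Build a chain of length $T$, making each choice uniformly at random. Choose uniformly an odd $D\le2T$ and then, with repetition, matrices $A_1,\dots,A_D$ from $A(\nu_0),\dots,A(\nu_{T-1})$. Return

$$x=\sum_{l=1}^De^{\xi_l}A_l^\top g_l.\tag{3}$$

Here $\xi_1=0$, the other $\xi_l$ are uniform on $[-M,M]$, the $g_l\in\mathbb R^n$ are standard Gaussian, and all are independent.

*Sampling trial.* Draw $\lceil Cnq^2\rceil$ independent indices from $\mu$. List one vector from each open cell of the arrangement of the sampled hyperplanes $(a_j,x)=0$. Return a listed vector with the largest $\Phi_\mu$.

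## ALGORITHM

**Step 1.** Compute a committee $Q$ by Theorem 1.

**Step 2.** For each $q\in\mathbb N_m$, do the following. If $\gamma(q)\ge1/m$, perform Steps 3 and 4 with $\gamma=\gamma(q)$ and chain trials. If $(Cq)^{2n}\le m$, perform them with $\gamma=1/(2q)$ and sampling trials. When all $q$ have been treated, return $Q$.

**Step 3.** Start with uniform $\mu$ and carry out $\lfloor2\gamma^{-2}\ln m\rfloor+1$ rounds. In each round, make up to $m^6$ trials to find $x$ with $\Phi_\mu(x)\ge\gamma$, and abandon the run if none is found. Record $x$. Multiply $\mu_j$ by $1-\gamma$ if $(a_j,x)>0$ and by $1+\gamma$ otherwise, and normalize.

**Step 4.** If the recorded vectors form a committee shorter than $Q$, replace $Q$ by it.

## ACCURACY AND COMPLEXITY ESTIMATES

**Theorem 3.** Let system (1) satisfy (A).

(1) The algorithm runs in time polynomial in $m$, $n$, and $L$. It always returns a committee of at most $2\lceil k/(n-1)\rceil+1$ elements, so estimate (2) holds.

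(2) With probability at least $1-2^{-m}$,

$$q_{\rm approx}\le(nL)^{O(T(q_{\min}))}$$

and, if $(Cq_{\min})^{2n}\le m$, also $q_{\rm approx}=O(q_{\min}^2\log m)$.

All implied constants are absolute.

Four more lemmas precede the proof. Fix $\mu$ and a committee $(w_1,\dots,w_q)$ of regular vectors. A *cell* is a set $\{b\in P:\sigma_i(w_i,b)>0\text{ for all }i\}$ with given signs $\sigma_i$. A measure on $P^*$ is *concentrated* if one cell carries at least $3/4$ of its mass. Lemmas 3 and 4 show that some short chain ends in a concentrated measure. They assert only existence, so their proofs may use the $w_i$.

Put $\eta=\lceil24\tau^{-1}\ln(128nq)\rceil$. Then $T\ge6q\eta$ for large $C$. Also $1+\tau/2\ge e^{\tau/3}$.

Suppose that a chain ends in $\nu$. Call a function *admissible of degree $d$* if it is a nonnegative combination of products of at most $d$ elementary factors, whose matrices are computed from measures of this chain. For such a function $\varphi$, the measure $\varphi\nu$ is a positive combination of the ends of extensions of the chain by at most $d$ steps. We call these ends the *components* of $\varphi\nu$. Each has positive mass at $*$. We will repeatedly use the following observation: a homogeneous linear inequality that holds for $\varphi\nu\neq0$ holds for one of its components.

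**Lemma 2.** For any nonsingular $A$ and any $w\ne0$, there is a nonnegative combination $\kappa_{A,w}$ of elementary factors with matrix $A$ such that $\kappa_{A,w}=1+s_{A,w}/2$ on $P$ and $\kappa_{A,w}(*)\le1$.

**Proof.** Let $u=u^A$ and $z=A^{-\top}w/\|A^{-\top}w\|$, so that $s_{A,w}=(z,u)$. Round each $z_i$ at random to a neighboring multiple $\zeta_i$ of $1/n$, with mean $z_i$. The sum $V$ of the variances is at most $1$, and

$$\sum_i\mathbb E(u_i+\zeta_i)^2=2+2(z,u)+V.$$

Take $\kappa_{A,w}=\frac14\big(\sum_i\mathbb E(u_i+\zeta_i)^2+(2-V)\sum_iu_i^2\big)$. Its value at $*$ is $(3-V)/4$. □

The next lemma adapts the restart argument of [6] to chains.

**Lemma 3.** Some chain of length at most $\sqrt n\,(C\log n)^{q+1}$ ends in a concentrated measure.

**Proof.** In this proof, the current measure $\nu$ is normalized to have mass $1$. Let $R=\lceil\log(6/\tau)\rceil$, and define

$$S_{q+1}=0,\qquad d_q=\eta,\qquad d_h=16S_{h+1}\ \ (h<q),\qquad S_h=R(d_h+S_{h+1}).$$

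Then $S_1\le(17R)^q\eta$, which is within the required bound.

We maintain a list of $p$ distinct committee indices, initially empty. The entry at position $h$ has an index $i$, a sign $\sigma$, a rate $\theta_h\in[\tau/6,1/2]$, and the bad set $B_h=P^*\setminus\{b\in P:\sigma(w_i,b)>0\}$. We will verify that $\nu(B_h)\le1/(4q)$ throughout. In particular, $\nu(P)\ge1/2$ at all times, and $\nu$ is concentrated once $p=q$.

While $p<q$, take an unlisted index $i$. Let $\sigma$ be the sign given by Lemma 1 for $w_i$, and put

$$\kappa=\kappa_{A(\nu),\sigma w_i},\qquad\theta(d)=d^{-1}\ln\nu[\kappa^d].$$

Since $e^{d\tau/3}/(128n)\le\nu[\kappa^d]\le(3/2)^d$, we have $\theta(d)\in[\tau/6,1/2]$ for $d\ge\eta$. Let $j$ be the first position with $\theta(d_j)>2\theta_j$, or $j=p+1$ if there is none. Erase the entries at positions $\ge j$, and write $i$ at position $j$ with sign $\sigma$ and rate $\theta_j=\theta(d_j)$. Then pass to a component of $\kappa^{d_j}\nu$, specified below.

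While the positions before $h$ are unchanged, position $h$ is written at most $R$ times, since its rate more than doubles each time. By downward induction on $h$, the degrees spent at positions $\ge h$ in such a period total at most $S_h$. Hence $p=q$ is reached within $S_1$ steps of the chain.

It remains to choose the components. We maintain

$$\nu(B_h)\le e^{-\theta_hx_h},\tag{4}$$

where $x_h$ is $d_h/2$ minus four times the total degree spent since entry $h$ was completed. Thus $x_h\ge d_h/2-4S_{h+1}\ge\eta/4$, and (4) gives $\nu(B_h)\le e^{-\eta\tau/24}\le1/(4q)$.

The measure $\kappa^{d_j}\nu$ has mass $e^{\theta_jd_j}\ge1$. Since $\kappa\le1$ on the new set $B_j$, the relative mass of $B_j$ is at most $\beta_j=e^{-\theta_jd_j}$. For $h<j$, we have $\theta(d_h)\le2\theta_h$. By Hölder's inequality, the relative mass of $B_h$ is at most

$$\nu(B_h)^{1-d_j/d_h}\,\nu[\kappa^{d_h}]^{d_j/d_h}\le e^{-\theta_h(x_h-3d_j)}=\beta_h.$$

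Some normalized component $\nu'$ therefore satisfies $\sum_{h\le j}\nu'(B_h)/\beta_h\le q$. Since $q\le e^{\eta\tau/12}\le e^{\theta_hd_j/2}$ for all $h\le j$, this component satisfies (4) with the updated $x_h$. □

To make the dependence on $q$ polynomial, we use a different argument, in which a reweighting that has become useless is undone.

**Lemma 4.** Some chain of length at most $Cq^2n^{5/6}\log^3(nq)$ ends in a concentrated measure.

**Proof.** Put

$$K=2^{q\eta},\quad s_0=\eta^{-1/3},\quad F=e^{q\eta s_0/2},\quad N=\lceil4\ln(2q\eta)\rceil,\quad d=\lceil192q\eta/s_0^2\rceil.$$

For $\kappa=\kappa_{A,w}$ and $\bar\kappa=\kappa_{A,-w}$, define

$$h=\Big(\frac12\sum_{l=0}^{N-1}(\bar\kappa/2)^l\Big)^{\eta},\qquad\chi=\sum_{l\ge d(1/2+s_0/8)}\binom dl(\kappa/2)^l(\bar\kappa/2)^{d-l}.$$

If $A$ is a matrix of the chain, these functions are admissible of degrees $\eta N$ and $d$. On $P$ we have $\kappa/2=1-\bar\kappa/2\in[1/4,3/4]$. Hence

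$$h\kappa^\eta=\big(1-(\bar\kappa/2)^N\big)^\eta\in[1-1/(2q),\,1]\ \text{ on }P,\qquad h(*)\le1.\tag{5}$$

Moreover, $\chi\le1$ on $P^*$, and Hoeffding's inequality gives

$$\chi\le K^{-6}\ \text{ where }s_{A,w}\le0,\qquad\chi\ge1/2\ \text{ where }s_{A,w}\ge s_0.\tag{6}$$

The chain is built in phases. At the start of a phase, $p$ indices are *settled*, with signs $\sigma_i$. Let $G$ be the set of $b\in P$ with $\sigma_i(w_i,b)>0$ for all settled $i$, and let $B=P^*\setminus G$. We require

$$\nu(B)\le\beta\,\nu(G),\qquad\beta=4^{p\eta}K^{-6}\le K^{-4}.\tag{7}$$

This holds for $\nu_0$ with $p=0$. If it holds with $p=q$, then $\nu$ is concentrated.

Within a phase, an unsettled index $i$ may be assigned a matrix $A_i$ of the chain and a sign $\sigma_i$. Let $s_i$, $h_i$, $\chi_i$ correspond to the pair $(A_i,\sigma_iw_i)$. Put $f_i=(1+s_i/2)^\eta$ on $P$ and $f_i(*)=1$. At the start of the phase nothing is assigned, and we put $s_i=0$, $f_i=h_i=1$. Define

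$$f=\prod_if_i\le K,\qquad\omega=1_G+\beta^{-1}1_B,\qquad\Psi=\frac{\nu(G)}{\nu[\omega/f]}.$$

Initially $\Psi\ge1/2$, and $\Psi$ will only increase during the phase. Consequently,

$$\nu(B)\le\beta K\,\nu[\omega/f]\le2K^{-3}\nu(G).\tag{8}$$

We proceed according to the first of the following cases that applies.

*Case 1: $\nu[1_G/f_i]\le\nu(G)/(8q)$ for all unsettled $i$.* We have $f_i\le1$ wherever $\sigma_i(w_i,b)<0$. So the points of $G$ outside the cell with signs $\sigma_1,\dots,\sigma_q$ have mass at most $\nu(G)/8$. By (8), $\nu$ is concentrated, and we stop.

*Case 2: $\Psi<2F$.* Take an unsettled $i$ with $\nu[1_G/f_i]>\nu(G)/(8q)$. Decompose $h_i\nu=\sum_r\pi_r\nu^r$ into components. For each $r$, let $\kappa_r=\kappa_{A(\nu^r),\sigma w_i}$, with the sign given by Lemma 1. Then

$$\nu^r[\kappa_r^\eta1_P]\ge\frac{e^{\eta\tau/3}}{64n}\,\nu^r(P)\ge48q\,\nu^r(P).$$

Decompose each $\kappa_r^\eta\nu^r$ further into components, and in these assign $A(\nu^r)$ and its sign to $i$. We sum the new numerators and denominators of $\Psi$ over all these components, with their coefficients.

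By (5), (8), and the bound $h_i\kappa_r^\eta\le3^\eta\le K^2$, the numerators sum to

$$\sum_r\pi_r\nu^r[\kappa_r^\eta1_G]\ge48q\,\nu[h_i1_G]-3^\eta\nu(B)\ge3\nu(G)-\nu(G)=2\nu(G).$$

The new $f_i$ is at least $\kappa_r^\eta$ on $P^*$. Hence the denominators sum to at most $\nu[h_if_i\,\omega/f]\le\nu[\omega/f]$, where $f_i$ and $f$ are the old functions. So $\Psi$ at least doubles in some component, and we pass to it.

This move takes at most $\eta(N+1)$ steps. It occurs at most $q\eta s_0+3$ times in a phase.

*Case 3: $\Psi\ge2F$.* For a set $J$ of unsettled indices, let $W_J$ consist of the $b\in G$ with $\{i:s_i(b)\ge s_0\}=J$. On $W_J$ we have $f\le F(3/2)^{\eta|J|}$. In particular, $\nu(W_\emptyset)\le F\nu[\omega/f]\le\nu(G)/2$. Since $\sum_{J\ne\emptyset}(2q)^{-|J|}<1$, some nonempty $J$ satisfies

$$\nu(W_J)\ge(2q)^{-|J|}\nu(G)/2\ge(2q)^{-|J|}F\,\nu[\omega/f].$$

As $2q\le(4/3)^\eta$, it follows that $\nu[1_{W_J}/f]\ge2^{-\eta|J|}\nu[\omega/f]$.

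Settle the indices in $J$, and let $G'\supseteq W_J$ and $B'$ be the new sets. Consider the admissible function $\varphi=\prod_ih_i\prod_{i\in J}\chi_i$, where the first product runs over all previously unsettled indices. By (5) and (6),

- $\varphi\le1/f$ everywhere;
- $\varphi\le\beta/f$ on $G\setminus G'$;
- $\varphi\ge2^{-|J|-1}/f\ge2^{-\eta|J|}/f$ on $W_J$.

Therefore,

$$\nu[\varphi1_{B'}]\le\beta\,\nu[\omega/f]\le4^{\eta|J|}\beta\,\nu[\varphi1_{G'}].$$

Some component of $\varphi\nu$ satisfies (7) with $p+|J|$ settled indices, and it starts the next phase.

There are at most $q$ phases, and each index is settled once. The length of the chain is thus at most

$$q\big((q\eta s_0+3)\eta(N+1)+q\eta N\big)+qd=O(q^2\eta^{5/3}N)=O\big(q^2n^{5/6}\log^3(nq)\big).\qquad\square$$

The density of a concentrated measure involves many different normalizations $\|Ab\|$. The random scales in (3) allow a single vector to take all of them into account.

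**Lemma 5.** A chain trial returns $x$ with $\Phi_\mu(x)\ge\gamma=\gamma(q)$ with probability at least $\gamma^4$.

**Proof.** By Lemmas 3 and 4, some chain of length at most $T$ ends in a concentrated measure $\nu$. Most of the $w_i$ are positive at each $a_j$, and most are negative at each $-a_j$. Thus a cell lies either in $\{a_j\}$ or in $\{-a_j\}$, and

$$\Big|\sum_j\big(\nu(a_j)-\nu(-a_j)\big)\Big|\ge\tfrac12\nu(P^*)\ge2\nu(*)\ge(2n)^{-T}.$$

On $P$, the density of $\nu$ with respect to $\nu_0$ is a product of at most $2T$ terms $u_i^A+\zeta$. It expands into at most $4^T$ monomials with coefficients in $[-1,1]$. The monomials of even degree cancel in the sum above. Hence there are an odd $D\le2T$ and matrices $A_1,\dots,A_D$ of the chain such that a monomial $U(a)=\prod_{l=1}^Du^{A_l}_{i_l}(a)$ satisfies

$$\Big|\sum_j\mu_jU(a_j)\Big|\ge\delta=(8n)^{-T}.\tag{9}$$

The trial begins with this chain and selects these matrices with probability at least $(3n^2T)^{-T}T^{-2T-1}\ge\gamma^2$. We condition on this event.

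Let $g=(g_1,\dots,g_D)$ and $Y=\prod_l(g_l)_{i_l}$. For a unit vector $v=(v_1,\dots,v_D)\in\mathbb R^{nD}$, put $Z=(v,g)$. Shifting the mean of $g$ shows that

$$\mathbb E\big[Ye^{\lambda Z-\lambda^2/2}\big]=\lambda^D\prod_l(v_l)_{i_l}\quad\text{for all }\lambda.$$

Hence $\mathbb E[Y\mid Z]=\mathrm{He}_D(Z)\prod_l(v_l)_{i_l}$, where $\mathrm{He}_D$ is the monic Hermite polynomial. It follows that

$$\mathbb E[Y\operatorname{sgn}Z]=c_D\prod_l(v_l)_{i_l},\qquad|c_D|=\sqrt{2/\pi}\,|\mathrm{He}_{D-1}(0)|>1/2.$$

Fix $\xi$ and $a\in P$, and take $v$ proportional to $(e^{\xi_l}A_la)_{l\le D}$. Then $\operatorname{sgn}(a,x)=\operatorname{sgn}Z$, so

$$\mathbb E_g[Y\operatorname{sgn}(a,x)]=c_D\,U(a)\,\psi(\xi+y),\qquad\psi(\xi)=\prod_{l=1}^D\frac{e^{\xi_l}}{\big(\sum_re^{2\xi_r}\big)^{1/2}},\tag{10}$$

where $y_l=\ln(\|A_la\|/\|a\|)\in[0,H]$.

We claim that averaging over $\xi$ almost removes the dependence on $y$. Let $\mathcal I=\int_{\mathbb R^{D-1}}\psi(0,\xi')\,d\xi'$, with $\mathcal I=1$ if $D=1$. Integration over the unit cube gives $\mathcal I\ge(3D)^{-D}$. The function $\psi$ does not change when a constant is added to all coordinates. Hence the integral of $\psi(\xi+y)$ over $(\xi_2,\dots,\xi_D)\in[-M,M]^{D-1}$ is the integral of $\psi(0,\xi')$ over a cube containing $\{\|\xi'\|_\infty\le M-H\}$. Outside that set,

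$$\psi(0,\xi')\le e^{-\|\xi'\|_\infty}\le e^{-(M-H)/2}e^{-\|\xi'\|_1/(2D)}.$$

For every $a$, the integral thus differs from $\mathcal I$ by at most

$$e^{-(M-H)/2}(4D)^D\le(16nT)^{-5T}(4D)^D\le\mathcal I\delta/2.$$

Almost surely, $\Phi_\mu(x)=\sum_j\mu_j\operatorname{sgn}(a_j,x)$. From (9), (10), and $|U|\le1$ we obtain

$$|\mathbb E[Y\Phi_\mu(x)]|\ge|c_D|(2M)^{1-D}\mathcal I\delta/2\ge\tfrac14(6DM)^{-D}\delta\ge2\gamma.$$

Since $\mathbb EY^2=1$, we have $\mathbb E\Phi_\mu(x)^2\ge4\gamma^2$, and so $|\Phi_\mu(x)|\ge\gamma$ with probability at least $3\gamma^2$. The distribution of $x$ is symmetric, so $\Phi_\mu(x)\ge\gamma$ with probability at least $3\gamma^2/2$.

Finally, given $\xi$, each $(a_j,x)$ is a centered Gaussian variable. Generating (3) with polynomially many bits therefore preserves all $m$ signs, except with probability at most $\gamma^2/2$. The conditional probability of success is at least $\gamma^2$. □

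**Proof of Theorem 3.**

(1) The size bound follows from Steps 1 and 4. Every run of Step 3 has $\gamma\ge1/m$. It thus has at most $m^3$ rounds, and its weights have polynomial length. A chain trial takes polynomial time by Lemma 1. In a sampling trial, the arrangement has at most $(e\lceil Cnq^2\rceil/n)^n\le(Cq)^{2n}\le m$ cells. They are listed by adding the hyperplanes one at a time and solving linear programs.

(2) First, a completed run of Step 3 produces a committee. Consider unnormalized weights, initially equal to $1$. After $r$ rounds their sum is at most $m(1-\gamma^2)^r$. An inequality satisfied in at most $r/2$ rounds has weight at least $(1-\gamma^2)^{r/2}$. This is impossible for $r>2\gamma^{-2}\ln m$.

Now let $q=q_{\min}$, which is at most $m$ by Theorem 1. If chain trials are used, each succeeds with probability at least $m^{-4}$ by Lemma 5.

For sampling trials, note that $\sum_i\Phi_\mu(w_i)\ge1$, so some $w_i$ has advantage at least $1/q$. For a class of sets of VC dimension $n$, a sample of size $O(n/\epsilon^2)$ estimates the measures of all the sets within $\epsilon$, with probability at least $1/2$ [13]. Thus, with this probability, the sample estimates all advantages within $1/(4q)$. The listed vector from the cell of $w_i$ then has advantage at least $1/(2q)$.

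Hence the probability that a run for $q_{\min}$ is abandoned is at most $2m^3e^{-m^2}\le2^{-m}$. Suppose that none is. The second estimate follows at once. Also

$$q_{\rm approx}\le2\gamma(q)^{-2}\ln m+1,$$

because either the run with chain trials takes place, or $q_{\rm approx}\le m<1/\gamma(q)$. The $a_j$ are distinct, so $\ln m\le3nL$. If $T\le nL$, the last bound is $(nL)^{O(T)}$. If $T>nL$, then $q_{\rm approx}\le m\le e^{3T}$. □

**Corollary.** Let (A) hold, let $m\to\infty$, and let $\log L\le(\log m)^{o(1)}$. Fix $\varepsilon>0$. With probability at least $1-2^{-m}$, the following statements hold.

(a) For all $n$, we have $\alpha\le m/(\log m)^{13/12-o(1)}$.

(b) For $n\le(\log m)^{2-\varepsilon}$, we have $\alpha=O_\varepsilon\Big(\dfrac mn\cdot\dfrac{\log\log\log m}{\log\log m}\Big)$.

(c) If $q_{\min}$ is bounded, then $q_{\rm approx}=m^{o(1)}$ for $n\le(\log m)^{2-\varepsilon}$, and $q_{\rm approx}\le m/(\log m)^{2-o(1)}$ for all $n$.

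**Proof.** Put $\lambda=\log m$ and $q=q_{\min}$. By part (1) of Theorem 3, $\alpha=O(m/(nq))$.

For (a), we may thus assume that $nq\le\lambda^{13/12-\varepsilon}$, with $\varepsilon$ arbitrarily small. If $n\le\lambda/\log^2\lambda$, then $(Cq)^{2n}\le m$ for large $m$, and $q_{\rm approx}=O(q^2\lambda)$. Otherwise

$$q^2n^{5/6}=(nq)^2n^{-7/6}\le\lambda^{1-2\varepsilon+o(1)}.$$

Then $T\log(nL)=o(\lambda)$, and $q_{\rm approx}=m^{o(1)}$.

For (b), we may assume that $q\le\varepsilon\log\lambda/(8\log\log\lambda)$. Then $\sqrt n\,(C\log n)^{q+1}\le\lambda^{1-3\varepsilon/8+o(1)}$, and again $q_{\rm approx}=m^{o(1)}$. This also proves the first claim of (c). The second follows from the first and the bound $O(m/n)$. □

**Remark.** The new size bound gives no gain in order for $n\ge\log^2m$. In a fixed dimension, the worst-case estimates of [4, 5] are stronger than the Corollary.

## NEARLY UNIFORMLY DISTRIBUTED SYSTEMS OF INEQUALITIES

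The algorithm of [1] is exact for systems that are uniformly distributed in the sense of Gale [14]. In such systems, the largest consistent subsystem has $(m+n-1)/2$ inequalities. We now show that, for $n$ proportional to $m$, nearly uniform systems cannot be told from systems with a three-element committee. The proof attaches Gale's alternating vectors to the instances of Theorem 2.

**Theorem 4.** Fix an integer $c\ge4$ and $\varepsilon\in(0,1/4)$. Consider systems (1) that satisfy (A) and $cn\le m\le(c+1)n$, with no restriction on $L$. Unless NP = RP, no randomized polynomial algorithm distinguishes the following cases:

(i) $q_{\min}\le3$;

(ii) every consistent subsystem has at most $\frac12(m+(1+\varepsilon)n)$ inequalities, and hence $q_{\min}\ge m/((1+\varepsilon)n)$.

**Proof.** Take an instance of Theorem 2 in $\mathbb Q^{n_0-1}$ with $\epsilon=\varepsilon/(4c+4)$. Replace it by the union of $\lceil n_0/\epsilon\rceil$ of its translates by very short vectors on a moment curve. Both alternatives of Theorem 2 are preserved, and now a hyperplane contains at most an $\epsilon$ fraction of the points.

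Let $p_1,\dots,p_{m_0}$ be the points and $y_j=\pm1$ their labels, and put $b_j=y_j(p_j,1)$. In the first alternative, the two affine functions and a constant form a committee for the $b_j$. In the second,

$$\sum_{j:\,|(b_j,x)|>\theta}\operatorname{sgn}(b_j,x)\le2\epsilon m_0\qquad\text{for all }x\text{ and }\theta\ge0.\tag{11}$$

Indeed, the left side is the mean, over two parallel halfspaces, of the number of correct answers minus the number of errors.

Let $m=2m_0R$, where $R$ is a sufficiently large polynomial in $m_0$ and $n_0$. Let $n$ be the largest odd number not exceeding $m/c$. Put $d=n-n_0$ and $\Lambda=3^dd!$. Group the indices $r\in\mathbb N_m$ into pairs $(2i-1,2i)$, and the pairs into $R$ consecutive blocks of $m_0$ pairs each. If $r$ belongs to the $j$th pair of its block, put

$$a_r=\big(b_j,\ (-1)^r\Lambda^r,\ (-1)^r\Lambda^{2r},\ \dots,\ (-1)^r\Lambda^{dr}\big).$$

In the first alternative, padding the committee with zeros gives (i).

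Suppose that (11) holds. Define the *surplus* of a nonzero vector $(x,v)$ as the number of $r$ with $(a_r,(x,v))\ge0$ minus the number of the other $r$. For $v=0$ it is at most $3\epsilon m$.

For $v\ne0$, put $V_r=\max_l|v_l|\Lambda^{lr}$, so that $V_{r+1}\ge\Lambda V_r\ge2dV_r$. Call the pair $(2i-1,2i)$ with vector $b_j$ *large* if $|(b_j,x)|>dV_{2i}$, and *small* if $|(b_j,x)|\le V_{2i-1}/2$. For each $j$, at most one pair is of neither kind. Such pairs contribute at most $2m_0$ to the surplus.

In a large pair, both scalar products have the sign of $(b_j,x)$. Call a block with indices $r_1,\dots,r_2$ exceptional if some $|(b_j,x)|$ lies in $(dV_{r_1},dV_{r_2}]$. These intervals are disjoint, so at most $m_0$ blocks are exceptional. In every other block, (11) applies with $\theta=dV_{r_2}$. Hence the large pairs contribute at most $2\epsilon m+2m_0^2$.

For $r$ in a small pair, absorb $(b_j,x)$ into the largest term. This gives

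$$(a_r,(x,v))=(-1)^rz_r,\qquad z_r=\sum_l\theta_{rl}\Lambda^{lr}v_l,\qquad\theta_{rl}\in[1/2,3/2].$$

Every $d\times d$ minor of $(\theta_{rl}\Lambda^{lr})$ is positive, since its diagonal term exceeds the sum of the absolute values of the others. Write the contribution of $r$ as $(-1)^re_r$, so that $e_r=\pm1$ and $e_rz_r\ge0$. The linear dependence among any $d+1$ rows has nonzero coefficients of alternating signs. If the $e_r$ alternated on $d+1$ rows, all the corresponding $z_r$ would vanish, forcing $v=0$. Thus the sequence $(e_r)$ has at most $d$ constant runs. The parity of $r$ alternates along this sequence, so each run contributes at most $1$.

Every surplus is therefore at most $d+3\epsilon m+4m_0^2\le(1+\varepsilon)n$.

To ensure (A), add $\delta(r,r^2,\dots,r^n)$ to $a_r$, where $\delta>0$ is sufficiently small and of polynomial length, and clear denominators. Each $n\times n$ minor is a polynomial in $\delta$ with a nonzero leading coefficient, so it becomes nonzero. Case (i) is preserved. A subsystem whose nonstrict version had no nonzero solution remains inconsistent, because the convex hull of its vectors contained a ball about the origin with a radius of polynomial length. This gives the bound on consistent subsystems in (ii).

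Finally, summed over the elements of a committee, the satisfied inequalities outnumber the violated ones by at least $m$. Hence $q_{\min}\ge m/((1+\varepsilon)n)$. □

In this range, then, no polynomial algorithm can guarantee fewer than $m/((1+\varepsilon)n)$ elements unless NP = RP, even when three suffice. Theorem 1 gives at most $m/(n-1)+2$.

## CONCLUSIONS

Under the assumptions of [1], we have given a randomized polynomial algorithm that keeps the guarantee of [1] and adds a size bound independent of $m$. For coefficients of length polynomial in $n$, this bound is subexponential in $n$ when $q_{\min}\le n^{1/12-\varepsilon}$. For coefficients of length polylogarithmic in $m$, the worst-case accuracy becomes $o(m/n)$ whenever $n\le(\log m)^{2-\varepsilon}$. For $n$ proportional to $m$, the earlier size bound is essentially optimal unless NP = RP. The dimensions between these two ranges, and the removal of the dependence on $L$, are not settled here.
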